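# Finite Order of Magnitude Comparisons of Distance: ETH-Tight Bounds on the Line and in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Davis (1999) showed that constraints saying that one distance is much smaller than another can be solved in polynomial time, if "much" denotes a ratio that is infinite or exceeds the number $n$ of points. We study what happens past this bound. Let $A<B$ be a lenient and a strict reading of the ratio, let $\epsilon=1-A/B$, and let $M=(1/\epsilon)^{n/A}$. In Euclidean space of any fixed dimension $d$, we give an algorithm that either satisfies the constraints with ratio $A$ or establishes that they cannot be satisfied with ratio $B$. Its running time is $2^{O(M)}$ times a polynomial.

For $d\le 2$ and every fixed rational $\epsilon$, this exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). The polynomial range then ends at $n=A(\log_{1/\epsilon}\log B+O(1))$. For $d\ge3$ and fixed rational $\epsilon<1/(3d)$, it ends at $n=\Theta(B\log\log B)$, again under ETH. With a single integer ratio $B$ and no tolerance, the problem is NP-complete for $d=1$ and $\exists\mathbb R$-complete for $d\ge2$, even when $n\le B+B^\eta$ for a fixed $\eta>0$.

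## 1. Introduction

A reasoner who records only that some distances are much smaller than others has discarded most of the numerical information, and hopes to be repaid in speed. Davis (1999) justified this hope when "much smaller" means "infinitesimal in comparison". He also proved that his algorithm remains correct for a finite ratio $B$ that exceeds the number $n$ of points. But the ratios in his geographic examples lie between 10 and 100, so a problem of modest size already falls outside the guarantee. How much of the speed survives?

Since "much" is a vague word, we allow the solver a tolerance $\epsilon$. It may return a solution with ratio $A=(1-\epsilon)B$, and it may report failure only if there is no solution with ratio $B$. The cost of this task is governed by the quantity
$$M=(1/\epsilon)^{n/A}.$$
Our results, for Euclidean space of fixed dimension $d$, are these.

1. The task can be done in time $2^{O(M)}$ times a polynomial in the input length (Section 5).

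2. For $d\le2$ and every fixed rational $\epsilon\in(0,1)$, ETH implies that the exponent must be of order $M$. For $d\ge3$ and $\epsilon<1/(3d)$, the same lower bound holds with the base $1/\epsilon$ in $M$ replaced by $1/(3d\epsilon)$ (Section 6).

3. Under the assumptions of item 2, the polynomial range therefore ends at $\Theta(B\log\log B)$ points. For $d\le2$ we locate its end to within an additive $O(B)$ (Section 7.1).

4. For every fixed $\eta>0$, the best achievable ratio can be computed to within $\eta n$ in polynomial time (Section 7.2).

5. Without a tolerance, Davis's bound is asymptotically sharp. For integer $B$, the problem is NP-complete on the line and complete for the existential theory of the reals ($\exists\mathbb R$) in each higher dimension, even when $n\le B+B^\eta$ (Section 8).

As far as we know, Davis's condition was the best previous bound for this problem. Related work concerns the embedding of a fully specified metric, either ordinally (Alon et al., 2008) or with low distortion (Matoušek, 1990; Matoušek and Sidiropoulos, 2010). In fixed dimension, general low-distortion embeddings lose a power of $n$, so they do not meet a fixed tolerance.

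Our algorithm keeps Davis's top-down plan, a form of which appears in Aho, Sagiv, Szymanski, and Ullman (1981). The main new ingredient is a bound on the precision with which the top level of a solution has to be known (Lemma 3). The lower bound comes from a system that requires that precision.

Section 2 explains informally where $M$ comes from. Sections 3 and 4 set up the problem and the tools. Section 9 discusses what remains open, and Appendix A contains the longer proofs.

## 2. Examples

**Example 1:** A journey consists of 101 steps, each much shorter than the distance from start to finish.

This is inconsistent if the ratio is infinite, and Davis's algorithm rejects it. With ratio 100 it is consistent: take equal steps along a line.

**Example 2:** Let $A=50$ and $B=100$. Each day a traveller takes 49 steps, all much shorter than that morning's distance to her destination.

Under either reading she never arrives. Yet even under the strict reading she can nearly halve the remaining distance each day. After $s$ days, described by about $50s$ points, we have a distance that is bounded away from zero but may be as small as roughly $2^{-s}$ of the original.

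Such a distance is a useful yardstick. Suppose that two points must be further apart than the yardstick, and must also be joined by a path whose steps are much shorter than the original distance. The path needs only about $2^{-s}B$ steps. For large $B$, a further $B$ points therefore pay for about $2^s$ such pairs, and these pairs can encode a combinatorial problem. Here $2^s$ is roughly $2^{n/A}$, which is $M$ for $\epsilon=1/2$. Section 6 makes this construction precise. Section 5 shows that no system is substantially harder.

## 3. Finite ratios

The dimension $d$ is fixed throughout, and implied constants may depend on it. We write $t_+=\max(t,0)$.

An *edge* is a pair of variables. A *constraint* has the form $e\ll f$, where $e$ and $f$ are edges. Following Davis, we call $e$ its *short* and $f$ its *long*. A *system* $\mathcal S$ is a finite set of constraints over $n$ variables. A *valuation* $x$ assigns a point $x_v\in\mathbb R^d$ to each variable $v$. For an edge $e=ab$ we write $x_e=x_a-x_b$.

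**Definition 1:** For $R>0$, a valuation $x$ is an *$R$-solution* of $\mathcal S$ if $R|x_e|<|x_f|$ for every constraint $e\ll f$ in $\mathcal S$.

**Definition 2:** An instance of the *finite ratio problem* is a system $\mathcal S$ together with rationals $0<A<B$. A correct answer is an $A$-solution of $\mathcal S$. If $\mathcal S$ has no $B$-solution, then **false** is also a correct answer.

We write $L$ for the length of the input, $\epsilon=1-A/B$, and $M=(1/\epsilon)^{n/A}$. Since $\ln(1/\epsilon)\ge A/B$,
$$n/B\le\ln M. \tag{1}$$

## 4. Layers and Sketches

We build a solution from the largest scale downward.

**Definition 3:** A valuation $y$ *settles* the constraint $e\ll f$ if $A|y_e|<|y_f|$. It *collapses* the constraint if $y_e=y_f=0$. It is a *layer* for $\mathcal S$ if it settles at least one constraint and collapses all those that it does not settle.

**Lemma 1:** Let $y$ be a layer for $\mathcal S$, and let $y'$ be an $A$-solution of the constraints that $y$ collapses. Then $y+\xi y'$ is an $A$-solution of $\mathcal S$ for all sufficiently small $\xi>0$.

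**Proof:** A settled constraint is a strict inequality, so it survives a small perturbation. In a collapsed constraint, both lengths are $\xi$ times their lengths under $y'$. □

Let $H$ be the graph on the $n$ variables whose edges are the shorts of $\mathcal S$. If some long joins two components of $H$, we get a layer by placing each component at a point of its own. This is one iteration of Davis's algorithm. We must deal with the case where that step is unavailable.

**Definition 4:** A non-empty system is *stuck* if each long has both ends in one component of $H$. Fix a root in each component. A $B$-solution $x$ of a stuck system is *normal* if every root is at the origin and the longest long has length $B$. The *allowance* of a short $e$ is then
$$\ell(e)=\min\{|x_f|/B : (e\ll f)\in\mathcal S\}.$$
Let $W$ be the weight of a minimum spanning forest of $H$ under $\ell$, and put
$$\sigma=\frac{B+W}{3M}.$$

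Any $B$-solution of a stuck system can be made normal by translating the components separately and rescaling. In a normal solution, $|x_e|<\ell(e)\le1$ for every short. The longest long is spanned by a path of fewer than $n$ shorts, so
$$B<n. \tag{2}$$

We want to collapse the fine detail of $x$. Doing so shortens some longs, whose shorts must then be shortened in turn. The next two lemmas control this cascade.

**Lemma 2:** Let $a_1,\dots,a_k\in\mathbb R^d$ and $\delta\ge0$. There is a 1-Lipschitz map $P:\mathbb R^d\to\mathbb R^d$ that moves no point by more than $(k-1)\delta/2$ and satisfies
$$|P(a_i)-P(a_j)|\le(|a_i-a_j|-\delta)_+\quad\text{for all } i,j.$$

**Lemma 3:** Let $x$ be a normal $B$-solution of a stuck system. There are a number $\theta$ with $\sigma/B\le\theta\le1$ and a valuation $y$ such that

i. $|y_v-x_v|\le(B\theta-\sigma)/2$ for every variable $v$;

ii. $A|y_e|\le(|x_f|-B\theta)_+$ for every constraint $e\ll f$.

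By (ii), the shorts have shrunk enough to let each long lose $B\theta$. By (i), no long has lost more than $B\theta-\sigma$. The margin $\sigma$ lets us find a layer from approximate knowledge of $x$.

**Definition 5:** A *sketch* of $x$ is a pair $(z,\rho)$, consisting of a rational valuation and a positive rational number, such that $|z_v-x_v|\le\rho$ for all $v$. Given $z$ and $\rho$, for each long $f$ let $D_f$ be the multiple of $\rho$ with $|z_f|-\rho\le D_f<|z_f|$.

For a sketch of $x$ we have
$$|x_f|-3\rho\le D_f\le|x_f|+2\rho. \tag{3}$$

**Lemma 4:** There are a constant $C$ and a polynomial-time decoder, which takes $\mathcal S$, $B$ and a bit string, with the following property. For every normal $B$-solution $x$ of a stuck system $\mathcal S$, some string of at most $CM$ bits decodes to a sketch $(z,\rho)$ of $x$ with $\sigma/20<\rho\le\sigma/10$.

Lemmas 2–4 are proved in Appendix A.

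## 5. Solving the Constraints

The algorithm takes Davis's step whenever it can. When the system is stuck, it tries every short description of a sketch and attempts to complete it to a layer by linear programming.

Let $Q$ be a rational polytope that lies in the unit ball and contains the concentric ball of radius $1-1/(120M)$. The convex hull of the points of a fine grid in the unit ball will do, and can be constructed in time $M^{O(1)}$. In this definition and in the code, $M$ may be replaced by any integer between $M$ and $3M$.

```
procedure solve_finite(in S: a system; A, B: ratios)
      return either an A-solution of S or false.

if some long of S joins a variable to itself then return false;
while S is not empty do
    H := the graph of the shorts of S;
    if some long joins two components of H then
        y := a valuation placing each component at a point of its own;
    else if n ≤ B then return false;
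    else y := find_layer(S, A, B);
         if y = false then return false;
    endif
    record y;
    S := the constraints of S that y collapses;
endwhile
combine the recorded layers, last to first, by Lemma 1;
return the result.


function find_layer(in S: a stuck system; A, B: ratios)

for each string of at most CM bits that decodes to
         a pair (z, ρ) with ρ > B/(60M) do
    for each multiple τ of ρ with 0 < τ ≤ B do
        if D_f > 2τ for some long f, and (4) has a solution y
            then return y;
endfor endfor
return false.
```

The linear program, in the unknown valuation $y$, is
$$y_v-z_v\in\tau Q\ \ \text{for each variable } v,\qquad Ay_e\in(D_f-2\tau)_+\,Q\ \ \text{for each constraint } e\ll f. \tag{4}$$

**Theorem 1:** In every fixed dimension, and for all rational $0<A<B$, solve_finite answers the finite ratio problem correctly in time $2^{O(M)}L^{O(1)}$. If $n\le B$, it runs in polynomial time. The implied constants depend only on the dimension.

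Appendix A has the proof.

## 6. The Lower Bound

ETH is the hypothesis that, for some $c>0$, satisfiability of 3-CNF formulas in $N$ variables cannot be decided in time $O(2^{cN})$.

An instance of *set splitting* is a list of $m$ triples of elements, with repetition allowed inside a triple. It is *splittable* if the elements can be given signs so that each triple contains both signs. The standard reduction from 3-SAT through not-all-equal satisfiability has linear size. By the sparsification lemma (Impagliazzo, Paturi, and Zane, 2001), ETH therefore gives a $c_0>0$ such that set splitting cannot be decided in time $O(2^{c_0m})$.

**Definition 6:** A *near–far system* is a set of variables with some pairs marked *near* and some marked *far*. A valuation *realizes* it if all near pairs have length less than 1 and all far pairs have length greater than 1.

**Lemma 5:** Let $q=\max(1,d-1)$. Given a set splitting instance with $m$ triples and an integer $K\ge1$, one can construct, in time polynomial in $m$ and $K$, a near–far system with $O(mK^q)$ variables and near pairs such that:

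i. If the instance is splittable, some valuation in $\mathbb R^d$ gives all near pairs length at most 1 and all far pairs length at least $K$.

ii. If the system is realizable in $\mathbb R^d$, the instance is splittable.

Combining this lemma with the yardstick of Example 2 gives the lower bound.

**Theorem 2:** Fix $d$ and a rational $\epsilon\in(0,1)$. If $d\le2$, let $\lambda=1/\epsilon$. If $d\ge3$, assume $\epsilon<1/(3d)$ and let $\lambda=1/(3d\epsilon)$. Consider the problem of distinguishing systems that have a $B$-solution from systems that have no $A$-solution, where $B$ is part of the input and $A=(1-\epsilon)B$.

a. Under ETH, there is a $c>0$ such that no algorithm does this in time $2^{c\lambda^{n/A}}L^{O(1)}$.

b. Under ETH, for any function $g$ tending to infinity, no polynomial-time algorithm does this on the instances with $\lambda^{n/A}\le g(B)\log B$.

c. For every $\eta>0$, the problem is NP-hard on the instances with $n\le\eta B\log B$.

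For $d\le2$ the quantity $\lambda^{n/A}$ is $M$, so part (a) matches Theorem 1. Lemma 5 and Theorem 2 are proved in Appendix A.

## 7. Consequences

### 7.1 The Polynomial Range

**Corollary 6:** Fix $d\le2$ and a rational $\epsilon\in(0,1)$. Restrict the finite ratio problem to instances with tolerance $\epsilon$, with $B\ge2$, and with
$$n\le A\left(\frac{\log\log B}{\log(1/\epsilon)}+h(B)\right).$$
If $h$ is bounded, the problem is solvable in polynomial time. If $h$ tends to infinity and ETH holds, it is not.

**Proof:** If $h$ is bounded then $2^{O(M)}=B^{O(1)}$. Either $B<n$ or $n\le B$, and Theorem 1 gives polynomial time in both cases. The second statement is Theorem 2(b). □

The positive half holds in every fixed dimension. For $d\ge3$ and $\epsilon<1/(3d)$, the negative half holds with $\log(1/(3d\epsilon))$ in the denominator. In those cases too, the polynomial range ends at $\Theta(B\log\log B)$ points under ETH.

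### 7.2 Approximating the Best Ratio

Let $B^*$ be the supremum of the ratios $R$ for which $\mathcal S$ has an $R$-solution, or 0 if there is no such ratio.

**Corollary 7:** For fixed $d$ and rational $\eta\in(0,1)$, one can in polynomial time either determine that $B^*=\infty$ or compute $B^*$ to within $\eta n$.

**Proof:** Davis's algorithm establishes either that $B^*=\infty$ or that $B^*\le n$ (Davis, 1999, Section 7). In the second case, run solve_finite with $A=j\eta n/2$ and $B=(j+1)\eta n/2$ for each integer $1\le j\le2/\eta$. Each run has $M=(j+1)^{2/(j\eta)}\le4^{1/\eta}$. Let $j$ be the largest index that yields a solution, or 0 if none does. Then $j\eta n/2\le B^*\le(j+2)\eta n/2$. □

## 8. Comparisons without tolerance

As the tolerance shrinks, each day of Example 2 can reduce the yardstick by a larger factor. With no tolerance, $B+2$ points suffice to turn order of magnitude comparisons into exact comparisons with a unit of length.

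**Theorem 3:** Deciding whether a system has a $B$-solution in $\mathbb R^d$ is NP-complete for $d=1$ and $\exists\mathbb R$-complete for each fixed $d\ge2$. This holds for each fixed integer $B\ge2$. For each fixed $\eta>0$, it also holds when the integer $B$ is part of the input and $n\le B+B^\eta$.

See Appendix A for the proof. For $n<B$, the same problem is solvable in polynomial time by Davis's Theorem 3.

## 9. Conclusions

The speed of order of magnitude reasoning about distance depends both on the size of the ratio and on its vagueness. Size alone gives polynomial time up to about $B$ points, and Theorem 3 shows that hardness begins almost immediately afterwards. A fixed amount of vagueness extends the range by a factor of order $\log\log B$. On the line and in the plane, ETH implies that the exponent of our algorithm cannot be improved by more than a constant factor.

These are worst-case results, and we have made no attempt to make the constants practical. For $d\ge3$ we have not determined the base of the inner exponential, and our lower bound needs a small tolerance. Paths in three dimensions can pass around one another, so a larger tolerance may permit a faster algorithm there.

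## Appendix A. Proofs

### Proof of Lemma 2

We use the objective of sum-of-norms clustering (Hocking et al., 2011; Lindsten et al., 2011). Let $b_1,\dots,b_k$ minimize
$$\frac12\sum_i|b_i-a_i|^2+\frac\delta2\sum_{i<j}|b_i-b_j|.$$
The optimality condition gives vectors $u_{ij}=-u_{ji}$, each a subgradient of the norm at $b_i-b_j$, such that
$$a_i=b_i+g_i,\qquad g_i=\frac\delta2\sum_{j\ne i}u_{ij}.$$
In particular, $|g_i|\le(k-1)\delta/2$.

Suppose $b_i\ne b_j$. Then $u_{ij}$ is the unit vector along $b_i-b_j$. For $l\ne i,j$, monotonicity of subgradients gives $\langle u_{il}-u_{jl},u_{ij}\rangle\ge0$. Also $\langle u_{ij}-u_{ji},u_{ij}\rangle=2$. Hence $\langle g_i-g_j,u_{ij}\rangle\ge\delta$, and
$$|a_i-a_j|\ge\langle a_i-a_j,u_{ij}\rangle\ge|b_i-b_j|+\delta.$$
Thus $|b_i-b_j|\le(|a_i-a_j|-\delta)_+$ for all $i,j$.

It remains to extend the map $a_i\mapsto b_i$ to all of $\mathbb R^d$. The vector $g_i$ is a subgradient at $b_i$ of $\psi(z)=\frac\delta2\sum_l|z-b_l|$. Put
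$$\Psi(z)=\max_i\big(\psi(b_i)+\langle g_i,z-b_i\rangle\big).$$
Then $\Psi\le\psi$, with equality at each $b_i$, so $g_i$ is also a subgradient of $\Psi$ at $b_i$. Every subgradient of $\Psi$ is a convex combination of the $g_i$.

Let $P(a)$ be the minimizer of $\frac12|z-a|^2+\Psi(z)$. This proximal map is 1-Lipschitz, and is characterized by the condition that $a-P(a)$ is a subgradient of $\Psi$ at $P(a)$ (Moreau, 1965). So $P(a_i)=b_i$, and $|a-P(a)|\le(k-1)\delta/2$ for every $a$. □

### Proof of Lemma 3

Let $\gamma=B/A=1/(1-\epsilon)$, and let $F$ be a minimum spanning forest of $H$ under $\ell$. Define
$$w(t)=\#\{e\in F:\epsilon\ell(e)\le t<\ell(e)\},\qquad I(\theta)=\int_0^\theta w(t)\,dt.$$
Let $H_t$ be the graph on all the variables whose edges are the shorts of allowance at most $t$. Because $F$ is minimum, $H_t$ has exactly $n-\#\{e\in F:\ell(e)\le t\}$ components. Hence $w(t)$ is the number of components of $H_t$ minus the number of components of $H_{t/\epsilon}$.

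**Step 1.** *For every $\theta>0$ there is a valuation $y$ with $|y_v-x_v|\le\gamma I(\theta)/2$ for all variables $v$, and $|y_e|\le\gamma(\ell(e)-\theta)_+$ for all shorts $e$.*

Choose $0=t_0<t_1<\dots<t_r=\theta$ to include every number $\ell(e)$ or $\epsilon\ell(e)$ that is less than $\theta$. Then $w$ is constant on each interval $[t_j,t_{j+1})$. Starting from $y=x$, we maintain the invariant
$$|y_e|\le\min\{\ell(e),\ \gamma(\ell(e)-t_j)_+\}\quad\text{for every short } e.$$
It holds for $j=0$, since $\gamma>1$.

Suppose it holds for $j$, and put $\delta=\gamma(t_{j+1}-t_j)$. Each component of $H_{t_j}$ now occupies a single point. Take the components of $H_{t_j/\epsilon}$ in turn. If the current one consists of $k$ components of $H_{t_j}$, apply Lemma 2 to their $k$ current positions, and apply the resulting map to the whole valuation.

The numbers $k-1$ sum to $w(t_j)$. So each variable moves in total by at most
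$$w(t_j)\delta/2=\gamma\big(I(t_{j+1})-I(t_j)\big)/2.$$

None of these maps increases a distance. A short with $\epsilon\ell(e)\le t_j$ lies in $H_{t_j/\epsilon}$, so it loses at least $\delta$ of its length or is reduced to length zero. Every other short has $\epsilon\ell(e)\ge t_{j+1}$, so
$$\gamma(\ell(e)-t_{j+1})\ge\gamma(1-\epsilon)\ell(e)=\ell(e).$$
In both cases the invariant holds for $j+1$. Summing the displacements completes Step 1.

**Step 2.** *There is a $\theta\in(0,1]$ with $\gamma I(\theta)\le B\theta-\sigma$.*

Exchanging the order of integration gives
$$\int_0^\infty\frac{I(\theta)}{\theta^2}\,d\theta=\int_0^\infty\frac{w(t)}t\,dt=|F|\ln(1/\epsilon)\le A\ln M.$$
All allowances are at most 1, so $I(\theta)=(1-\epsilon)W=AW/B$ for $\theta\ge1$. Therefore
$$0\le\int_0^1\frac{I(\theta)}{A\theta^2}\,d\theta\le\ln M-W/B. \tag{5}$$

Put $\mu=\exp(W/B-1)/M$. By (5), $\mu<1$. If $I(\theta)/A>\theta-\mu$ throughout $(0,1]$, the integral in (5) is at least
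$$\int_\mu^1\frac{\theta-\mu}{\theta^2}\,d\theta=\ln(1/\mu)-1+\mu=\ln M-W/B+\mu,$$
which is a contradiction. So some $\theta\in(0,1]$ has $\gamma I(\theta)\le B\theta-B\mu$. Finally, $B\mu\ge B(1+W/B)/(3M)=\sigma$.

Now apply Step 1 with the $\theta$ of Step 2. Since $I(\theta)\ge0$, we have $\theta\ge\sigma/B$, and (i) is immediate. For (ii),
$$A|y_e|\le B(\ell(e)-\theta)_+\le(|x_f|-B\theta)_+.\qquad\square$$

### Proof of Lemma 4

We use the classical encoding of Lipschitz functions (Kolmogorov and Tikhomirov, 1959). A 1-Lipschitz curve $[0,T]\to\mathbb R^d$ that starts at the origin can be specified to within $\rho/2$ by $O(1+T/\rho)$ bits. To do so, sample it at the multiples of $\rho/4$ and round each sample to a grid of spacing $\rho/(2d)$. Each rounded sample has only a bounded number of possible values, given the previous one.

The decoder begins with $z=0$ and $\rho=n$. This is a sketch of $x$, because every variable is joined to a root by fewer than $n$ shorts. It then reads successive blocks of bits, each of which halves $\rho$.

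Given a sketch $(z,\rho)$, the decoder computes
$$\ell'(e)=\min\{(D_f+3\rho)/B:(e\ll f)\in\mathcal S\}.$$
By (3), $\ell(e)\le\ell'(e)\le\ell(e)+5\rho/B$. It then computes a minimum spanning forest under $\ell'$, whose weight $W'$ is at most $W+5n\rho/B$.

Walk around each tree of this forest in turn, starting and ending at its root, and spend time $\ell'(e)$ on each traversal of an edge $e$. All roots are at the origin and $|x_e|\le\ell'(e)$. So under $x$ this walk traces a 1-Lipschitz curve on $[0,2W']$. The decoder knows a time at which the curve visits each variable. A block of
$$O(1+W'/\rho)=O(1+W/\rho+n/B)$$
bits therefore yields a sketch with error $\rho/2$. The decoder can compute the length of this block before reading it. It stops when the string ends, and rejects malformed strings.

By Lemma 3 and (2), $\sigma\le B<n$. So the first value of $\rho$ that is at most $\sigma/10$ exceeds $\sigma/20$. We end the string there.

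The terms $W/\rho$ form a geometric series with sum $O(W/\sigma)=O(M)$. The number of blocks is at most $\log_2(60Mn/B)$, which is $O(\log 2M)$ by (1). Again by (1), the remaining terms contribute $O(\log^2 2M)=O(M)$ bits. □

### Proof of Theorem 1

*Any valuation returned by find_layer is a layer.* By (4), $|y_f|\ge|z_f|-2\tau>D_f-2\tau$ and $A|y_e|\le(D_f-2\tau)_+$. If $D_f>2\tau$, the constraint $e\ll f$ is settled, and the code checks that this case occurs. Otherwise $y_e=0$, so the constraint is settled or collapsed.

By Lemma 1, it follows that any valuation returned by solve_finite is an $A$-solution.

*If a stuck system has a $B$-solution, find_layer succeeds.* Let $x$ be a normal $B$-solution. Take $\theta$ and $y$ from Lemma 3, and $(z,\rho)$ from Lemma 4. Then $B/(60M)<\rho\le\sigma/10\le B$. By the choice of $Q$,
$$(t+\rho)Q\ \text{ contains the ball of radius } t,\ \text{ for } 0\le t\le B, \tag{6}$$
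because $(t+\rho)/(120M)\le\rho$.

Put $\Delta=(B\theta-\sigma)/2$, and let $\tau$ be a multiple of $\rho$ in $[\Delta+2\rho,\Delta+3\rho]$. Then $0<2\tau\le B\theta-4\rho$, so this value of $\tau$ is tried. By (3),
$$D_f-2\tau\ge|x_f|-B\theta+\rho. \tag{7}$$
The right side is positive for the longest long, so the first test is passed.

We claim that $y$ satisfies (4). By Lemma 3(i), $|y_v-z_v|\le\Delta+\rho\le\tau-\rho$, so (6) gives $y_v-z_v\in\tau Q$. Now consider a constraint $e\ll f$. If $|x_f|\le B\theta$, then $y_e=0$ by Lemma 3(ii). Otherwise $A|y_e|\le|x_f|-B\theta$, and (6) and (7) give $Ay_e\in(D_f-2\tau)Q$. This proves the claim.

If the input has a $B$-solution, then so does each subsystem considered. By (2) and the claim, the algorithm then never returns **false**.

*Running time.* Each iteration removes a constraint. A call to find_layer tries $2^{O(M)}$ strings, and $O(M)$ values of $\tau$ for each. Each linear program has size polynomial in $L$ and $M$, and hence so does each layer.

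For a settled constraint, the gap
$$|y_f|-A|y_e|=\frac{|y_f|^2-A^2|y_e|^2}{|y_f|+A|y_e|}$$
is at least $2^{-\mathrm{poly}(L,M)}$. In Lemma 1 we may therefore scale $y'$ into the unit ball by a power of 2, and take $\xi$ to be a power of 2 with polynomially many bits. The bit lengths add over the layers. The total time is $2^{O(M)}L^{O(1)}$. If $n\le B$, find_layer is never called and $Q$ need not be constructed. □

### Proof of Lemma 5

Step 1 is a variant of the reduction of Opatrny (1979). Finely subdivided complexes were used as obstructions to embedding by Matoušek (1990). The representation of an ordering by nested spheres and connecting paths follows Matoušek and Sidiropoulos (2010). Here we need size linear in $m$, which we obtain by letting unrelated parts of the construction overlap.

**Step 1: an ordering problem.** Write $ab|c$ for the condition that $a$ and $b$ lie strictly on the same side of $c$. The statement that $b$ is between $a$ and $c$ is the conjunction of $ab|c$ and $bc|a$.

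Take the elements of the set splitting instance and a new element $o$. For each triple $(a,b,c)$, add three new elements $a',b',t$, and impose
$$aa'|o,\qquad bb'|o,\qquad t\text{ is between }a'\text{ and }b',\qquad o\text{ is between }t\text{ and }c.$$

Suppose a linear order satisfies these conditions. If $a$ and $b$ lie on one side of $o$, then so does $t$, and $c$ lies on the other side. Hence the two sides of $o$ split every triple.

Conversely, suppose that signs $\pi(a)=\pm1$ split every triple. Put $\pi(o)=0$, $\pi(a')=2\pi(a)$ and $\pi(b')=4\pi(b)$. Put $\pi(t)=3\pi(a)$ if $\pi(a)=\pi(b)$, and $\pi(t)=-\pi(c)$ otherwise. Then $\pi$ satisfies all the conditions, using only the nine positions $-4,\dots,4$.

**Step 2: a complex.** For $d\ge2$, let $\Sigma$ be the boundary of the simplex with vertices $w_0,\dots,w_d$. Form $Y$ by adding two vertices $u,v$ and joining each of them to every face of $\Sigma$ that has at most $d-1$ vertices. For $d=2$, $Y$ is the graph $K_5$ with the edge $uv$ removed. For $d=1$, let $Y=\Sigma$ be a single vertex $w_0$.

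Build a complex $X$ from one copy $Y_a\supseteq\Sigma_a$ for each element $a$ of Step 1. When $d\ge2$, the copies share $u$ and $v$. For each condition $ab|c$, add an edge between the vertices $w_0$ of $\Sigma_a$ and $\Sigma_b$. Call the following pairs of closed faces *forbidden*:

- two disjoint faces of the same copy $Y_a$;
- for each condition $ab|c$, a face of $\Sigma_c$ together with a face of $\Sigma_a$, a face of $\Sigma_b$, or the edge added for that condition.

The complex $X$ has $O(m)$ faces, each of dimension at most $q$. Let $N$ be a sufficiently large constant multiple of $K$. The edgewise subdivision (Edelsbrunner and Grayson, 2000) divides each $j$-face into $N^j$ simplices of diameter $O(1/N)$.

The variables of the near–far system are the vertices of this subdivision. The near pairs are its edges. A pair is far if its members lie, respectively, in the two faces of a forbidden pair. The size is as claimed.

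**Step 3: proof of (i).** For $d=1$, send each element $a$ to $\pi(a)$ and extend linearly over the edges.

For $d\ge2$, fix one meridian and nine parallels, numbered in order from $-4$ to $4$, on the round $d$-sphere. The complex $Y$ lies in the suspension of $\Sigma$. So for each parallel we can fix a Lipschitz embedding of $Y$ in the sphere that sends $u$ and $v$ to the north and south poles, $\Sigma$ onto that parallel, and $w_0$ onto the meridian.

Map $Y_a$ by the embedding for parallel $\pi(a)$. Map each added edge along the meridian. Forbidden pairs then have disjoint images. The meridian and the nine images of $Y$ form a compact set of measure zero. Project stereographically into $\mathbb R^d$ from a point outside this set.

In both cases, the maps of the individual faces come from a finite list that depends only on $d$. Hence far pairs have length $\Omega(1)$ and near pairs have length $O(1/N)$. Rescaling gives (i).

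**Step 4: proof of (ii).** Extend a realization affinely over each small simplex, obtaining a continuous map $\varphi:X\to\mathbb R^d$.

Forbidden pairs have disjoint images. Otherwise, there are convex combinations $\sum\alpha_ia_i=\sum\beta_jb_j$ of the images of the vertices of two small simplices, one in each face. Expanding about their common value gives
$$\sum_{i,j}\alpha_i\beta_j|a_i-b_j|^2=\frac12\sum_{i,i'}\alpha_i\alpha_{i'}|a_i-a_{i'}|^2+\frac12\sum_{j,j'}\beta_j\beta_{j'}|b_j-b_{j'}|^2.$$
The left side exceeds 1 and the right side is less than 1, a contradiction.

For $d=1$, order the elements by position, breaking ties arbitrarily. For each condition $ab|c$, a path joins $a$ to $b$ and avoids $c$, so the condition holds.

For $d\ge2$ we use the following case of Sarkaria's theorem (see Matoušek, 2003, Theorem 5.8.2):

> If a simplicial complex on $d+3$ vertices has no two disjoint non-faces, then under every continuous map into $\mathbb R^d$, some two disjoint faces have intersecting images.

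This applies to $Y$ with the edge $uv$ added. Indeed, every non-face has at least three vertices, and either has at least $d+1$ vertices or contains both $u$ and $v$. So no two non-faces are disjoint.

Write $Z_a=\varphi(\Sigma_a)$, a compact connected set that contains neither $\varphi(u)$ nor $\varphi(v)$. Every path from $\varphi(u)$ to $\varphi(v)$ meets $Z_a$, since otherwise we could map the edge $uv$ along it and contradict the theorem.

Let $U_a$ be the component of $\mathbb R^d\setminus Z_a$ that contains $\varphi(u)$. When $Z_a$ and $Z_b$ are disjoint, write $a\prec b$ if $Z_a\subseteq U_b$. For such a pair we have two facts.

- *If $a\not\prec b$, then $b\prec a$ and $U_b\subsetneq U_a$.* Being connected, $Z_a$ misses $U_b$. The set $U_b\cup Z_b$ is connected, contains $\varphi(u)$ and misses $Z_a$. It therefore lies in $U_a$.

- *The relations $a\prec b$ and $b\prec a$ do not both hold.* Follow a path from $\varphi(v)$ until it first meets $Z_a\cup Z_b$, say in $Z_a$. Then $Z_a$ lies in the component of $\mathbb R^d\setminus Z_b$ that contains $\varphi(v)$, and this component is not $U_b$.

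Thus exactly one of the two relations holds, and $a\prec b$ implies $U_a\subsetneq U_b$. So $\prec$ is acyclic and extends to a linear order.

For a condition $ab|c$, the sets $Z_a$ and $Z_b$, together with the image of the added edge, form a connected set that misses $Z_c$. Hence $a\prec c$ if and only if $b\prec c$, and the linear order satisfies the condition. In every dimension, Step 1 now shows that the instance is splittable. □

### Proof of Theorem 2

In this proof, constants may also depend on $\epsilon$. We are given a set splitting instance with $m$ triples, and may assume that $m$ is large.

**The construction.** The parameters are an integer $s\ge1$ and a rational $\delta\in(0,1/2]$ such that $\beta=\epsilon+\delta<1$. Call $A$ *admissible* if it is a positive multiple of the $s$th power of the denominator of $\delta$. For admissible $A$, put
$$B=\frac A{1-\epsilon},\qquad k=(1-\delta)A,\qquad h=\delta^sA,\qquad K=\left\lceil\frac{5(\beta/\delta)^s}{(1-\epsilon)^2}\right\rceil.$$
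Both $k$ and $h$ are positive integers.

Take the near–far system of Lemma 5 for this $K$. Add variables $p_0,\dots,p_{s+1}$, and write $p=p_{s+1}$. Then add the following paths, with new interior variables, and the following constraints.

1. For $1\le i\le s$, join $p_{i-1}$ to $p_i$ by a path of $k$ links. Require $e\ll p_{i-1}p$ for each link $e$.

2. Join $p_s$ to $p$ by a path of $k$ links. Require $e\ll f$ for each link $e$ and each far pair $f$.

3. Join the ends of each near pair by a path of $h$ links. Require $e\ll p_0p$ for each link $e$.

The number of variables is at most $(s+1)k+1+O(mK^qh)$. Hence
$$n/A\le s+2+O(m\phi^s),\qquad\text{where }\phi=\beta^q/\delta^{q-1}. \tag{8}$$
The input length and the construction time are polynomial in $m$, $K$, $s$ and $A$.

**An $A$-solution gives a splitting.** Scale the solution so that $|p_0p|=1$. By the first group of constraints,
$$|p_ip|>(1-k/A)\,|p_{i-1}p|=\delta\,|p_{i-1}p|\qquad(1\le i\le s).$$
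So $|p_sp|>\delta^s$, and some link in the second group is longer than $\delta^s/A$. Every far pair is therefore longer than $\delta^s$. By the third group, every near pair is shorter than $h/A=\delta^s$. After rescaling, Lemma 5(ii) applies.

**A splitting gives a $B$-solution.** Put $p$ at the origin. Put $p_0,\dots,p_s$ on a ray, with $p_i$ at distance $\beta^i$. Take the valuation of Lemma 5(i), scaled by $h/(2B)=(1-\epsilon)\delta^s/2$. Space the variables of every path evenly between its ends.

The first group of constraints holds because $1-\beta<(1-\epsilon)(1-\delta)=k/B$. The third holds because its links have length at most $1/(2B)$. The links of the second group have length $\beta^s/k$, while each far pair has length at least
$$\frac{K(1-\epsilon)\delta^s}{2}>\frac{2\beta^s}{1-\epsilon}\ge B\cdot\frac{\beta^s}k.$$
So the second group holds too.

**Parameters for (a) and (b).** Let $s=\lceil\log_\lambda m\rceil$.

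If $d\le2$, then $q=1$. Take $\delta=1/s$. Then
$$\phi^s=\epsilon^s\big(1+1/(\epsilon s)\big)^s\le\exp(1/\epsilon)/m.$$

If $d\ge3$, take $\delta=q\epsilon$, so that $\beta=d\epsilon<1/3$. Then
$$\phi=d\epsilon(1+1/q)^{q-1}<3d\epsilon=1/\lambda,$$
so $\phi^s\le1/m$.

In both cases (8) gives $n/A\le s+O(1)$. Hence $\lambda^{n/A}\le C_1m$, for a constant $C_1$ that does not depend on the choice of admissible $A$. Both $K$ and the least admissible $A$ are $2^{o(m)}$.

For (a), use the least admissible $A$. An algorithm with the stated running time would decide set splitting in time $2^{cC_1m+o(m)}$. This contradicts ETH if $c<c_0/C_1$.

For (b), fix an integer $j$, and use an admissible $A$ between $2^{m/j}$ and $2^{m/j+1}$. For large $m$,
$$\lambda^{n/A}\le C_1j\log_2B\le g(B)\log B.$$
A polynomial-time algorithm would then decide set splitting in time $2^{O(m/j)}$, where the constant in the exponent is independent of $j$. Taking $j$ large contradicts ETH.

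**Parameters for (c).** Take $\delta=(1-\epsilon)/2$ if $d\le2$, and $\delta=q\epsilon$ otherwise. Then $\delta$ and $\phi<1$ are constants. Choose $s=O(\log m)$ with $m\phi^s\le1$. Now $K$ and the least admissible $A$ are polynomial in $m$. Multiply that $A$ by $m^j$, for a sufficiently large constant $j$. The reduction takes polynomial time, and $n/A=O(\log m)\le\eta\log B$. □

### Proof of Theorem 3

Squaring the constraints shows that the problem is in $\exists\mathbb R$. For $d=1$ it is in NP: guess the order of the points and solve a system of linear inequalities.

Realizability of near–far systems is NP-hard for $d=1$, by Lemma 5 with $K=2$ and a rescaling. For each $d\ge2$ it is $\exists\mathbb R$-hard, since it includes the recognition of intersection graphs of equal balls in $\mathbb R^d$: mark the edges near and the non-edges far. That recognition problem is $\exists\mathbb R$-hard by the reduction of Kang and Müller (2012).

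Given a near–far system on $m$ variables and an integer $B\ge2$, add variables $p_0,\dots,p_{B+1}$ and impose the following constraints:

- $p_{i-1}p_i\ll p_0p_{B+1}$ for $1\le i\le B-1$;
- $p_{B-1}p_B\ll p_0p_{B-1}$;
- $p_Bp_{B+1}\ll f$ for each far pair $f$;
- $e\ll p_0p_{B+1}$ for each near pair $e$.

Take a $B$-solution, scaled so that $|p_0p_{B+1}|=B$. Then $|p_0p_{B-1}|<B-1$, so $|p_{B-1}p_B|<1-1/B$. By the triangle inequality, $|p_Bp_{B+1}|>1/B$. Thus far pairs are longer than 1 and near pairs are shorter than 1.

Conversely, take a realization of the near–far system. Place the $p_i$ in order along a segment of length $B$, with $p_0$ and $p_{B+1}$ at its ends. Give the first $B-1$ links length $1-\xi$, and the next link length $(1-\xi)^2(1-1/B)$. As $\xi$ decreases to 0, the length of the last link tends to $1/B$. So for small $\xi>0$, all the constraints hold.

The new system has $n=B+m+2$ variables. This proves the theorem for fixed $B$. Taking $B=(m+2)^{\lceil1/\eta\rceil}$ gives $n\le B+B^\eta$ and proves the last statement. □
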